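# The Testable Implications of Pandora's Box with Sequential Inspections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher who solves Weitzman's (1979) problem chooses as if she maximized a random utility, which is why that problem is widely used as a discrete choice model. Aouad, Ji and Shaposhnik (2025) give the searcher the option of partially opening a box before fully opening it. We ask which choice probabilities optimal search can then produce, and obtain three results. (1) Random utility survives if no box has its FP-threshold strictly between the outside option and its F-threshold, while any box that does creates a decoy effect alongside two suitable standard boxes. (2) One family of $n$ boxes reproduces *every* stochastic choice rule on $n$ alternatives to within a prescribed error, through the distribution of a rarely taken outside option alone. (3) If unobserved background boxes are allowed, a finite data set of assortments, prices and market shares can be matched to arbitrary accuracy by one optimal searcher if and only if the shares are cyclically monotone in prices within each assortment. The constructions for (2) and (3) use very large supports and very small payoff margins, but they do not rely on tie-breaking.

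**Keywords:** Pandora's box problem, discrete choice, revealed preference

## 1. Introduction

Sequential search models describe both how an agent should gather information and what she ends up choosing. In the Pandora's box problem of Weitzman (1979), the second question has a simple answer. Pandora selects the box whose prize, capped at its threshold, is largest (Kleinberg et al. 2016, Armstrong 2017, Choi et al. 2018). This *eventual purchase theorem* makes her a random utility maximizer. In particular, adding a box never raises the probability of selecting another, and raising one price never lowers the demand for a rival.

Aouad, Ji and Shaposhnik (2025) introduce the *Pandora's box problem with sequential inspections* (PSI). Pandora may open a box fully, or first pay for a partial opening that reveals a signal about the prize. In their hiring application, a firm either invites a candidate onsite directly or begins with a remote interview. They show that thresholds describe much of the optimal policy and that an index policy is asymptotically optimal. They also suggest PSI as a basis for richer models of consumer search.

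We take up that suggestion and ask what such a model would predict. Suppose an analyst sees which candidates applied and who was hired, or which products were offered, at what prices, and what was bought. Does the eventual purchase theorem still hold? If it does not, which observations could refute the hypothesis that the agent searches optimally?

One might expect many restrictions to remain. The boxes are independent, and each offers just two ways to begin. Moreover, the eventual purchase theorem holds both when partial opening is forbidden and when it is mandatory. We show that making it optional removes almost all of the restrictions.

### 1.1. Results and contributions

*The boundary of random utility.* We identify a condition on a single box, expressed through its thresholds, that governs the eventual purchase theorem. If all boxes satisfy it, the theorem holds. If one box violates it, two standard boxes can be placed next to it so that enlarging the assortment raises a choice probability (Theorem 1).

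*Assortments.* For each $n$ and each error tolerance, we construct $n$ boxes with three types each, common costs, and common F-, P- and FP-thresholds. As the outside option varies, Pandora follows every possible choice function up to that error, including cyclic ones. A random outside option therefore approximates any stochastic choice rule. Rules that stay sufficiently far from zero are matched exactly, conditional on a purchase (Theorem 2).

*Prices.* We characterize the finite data sets that PSI can match to arbitrary accuracy when Pandora also has access to boxes that the analyst does not observe. The only restriction is cyclical monotonicity within each assortment, which holds for every agent who maximizes expected profit (Theorem 3). The statement is false without the unobserved boxes (Proposition 1).

### 1.2. Related Work

*Search as discrete choice.* Static representations of search extend to models with several mandatory stages (Gibbard 2022, Greminger 2022) and to bundles (Choi 2026). Sato and Shirakawa (2026) study which search behaviors can be generated within Weitzman's model. All of these settings admit index policies. The positive half of Theorem 1 combines the eventual purchase argument with the condition of Whittle (1980), and we claim no novelty for its method.

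*Optional inspections.* Index policies fail when a box may be selected unopened (Doval 2018). Aouad et al. (2025, Example 3) observe that adding a box to a PSI instance can change the optimal first action. We determine how far such effects can go. Our construction borrows the idea of keeping one box in reserve from Guha et al. (2008). In that model, however, the outside option only switches Pandora between two regimes (Beyhaghi and Cai 2023, Fu et al. 2023). Our instances have arbitrarily many, because a partially opened box remains uncertain.

*Choice beyond random utility.* Costly information is known to produce decoy effects (Matějka and McKay 2015) and complementarity (Ke and Lin 2020) when alternatives are correlated. Caplin and Dean (2015) characterize behavior under unrestricted information costs. Chen and Mišić (2022) represent every choice rule by a mixture of decision trees, and we use the same mixing step. Cyclical monotonicity (Rockafellar 1966) is the restriction underlying representative-agent demand, a class strictly larger than random utility (Feng et al. 2017). We are not aware of an earlier result that obtains either class from optimal search over independent boxes.

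## 2. Problem Formulation

Box $i$ has a prize $V_i\ge0$ and a type $T_i$. The pairs $(V_i,T_i)$ are independent across boxes and have finite supports. *P-opening* a closed box costs $c_i^P>0$ and reveals $T_i$. *F-opening* a closed or partially opened box costs $c_i^F>0$ and reveals $(V_i,T_i)$. A box with a single type is called *standard*, since P-opening it is useless.

Pandora is offered a nonempty assortment $S$ and knows her outside option $y\ge0$. She stops by taking $y$ or selecting a fully opened box, and she maximizes the expected prize net of opening costs. When prices are present, selecting box $i$ yields $V_i-p_i$. Prices are zero until Section 4.

We write $J(S,y)$ for the optimal value and $x(i\mid S)$ for the probability of selecting box $i$. In every state, the optimal value is nondecreasing and 1-Lipschitz in the best prize in hand. A randomized optimal policy is a mixture of deterministic optimal ones, so the proofs consider only deterministic policies.

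### 2.1. Opening thresholds

We use the thresholds of Aouad et al. (2025). The conditional threshold $\sigma_i^{F|t}$ solves $\mathbb E[(V_i-\sigma)^+\mid T_i=t]=c_i^F$. If box $i$ is offered alone with outside option $u$, starting with an F-opening or a P-opening is worth, respectively,
$$f_i^F(u)=-c_i^F+\mathbb E\max\{u,V_i\},\qquad f_i^P(u)=-c_i^P+\mathbb E\max\{u,\min\{V_i,\sigma_i^{F|T_i}\}\}.$$
The F-threshold $\sigma_i^F$ and the P-threshold $\sigma_i^P$ are the unique fixed points of these functions. The capped values $K_i=\min\{V_i,\sigma_i^F\}$ and $\widetilde K_i=\min\{V_i,\sigma_i^{F|T_i},\sigma_i^P\}$ satisfy
$$\max\{u,f_i^F(u)\}=\mathbb E\max\{u,K_i\},\qquad \max\{u,f_i^P(u)\}=\mathbb E\max\{u,\widetilde K_i\}.\tag{1}$$
The advantage of P-opening is
$$h_i(u)=f_i^P(u)-f_i^F(u)=\mathbb E\big[(c_i^F-\mathbb E[(V_i-u)^+\mid T_i])^+\big]-c_i^P .$$
This function is continuous, piecewise linear and nondecreasing, and the FP-threshold $\sigma_i^{F/P}$ is its zero.

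We rely on two known results. First, stopping is optimal when the best prize in hand is at least every remaining threshold (Aouad et al. 2025, Theorem 1). Second, when only F-openings remain useful, it is optimal to open boxes in decreasing order of thresholds until that stopping condition holds. The optimal value is then the expected maximum of the prize in hand and the remaining prizes capped at their current thresholds (Weitzman 1979, Kleinberg et al. 2016).

### 2.2. An illustrative example

**Example 1.** Let $y=0$. Box 1 contains 10 or 30 with equal probability, its type reveals the prize, and $(c_1^F,c_1^P)=(10,2)$. Box 2 is standard, costs 5.5, and contains 30 with probability $1/4$ and 0 otherwise. Box 3 is standard, costs 24, and surely contains 30. The possible first openings have the following values.

| Assortment | F-open 1 | P-open 1 | F-open 2 | F-open 3 |
|---|---|---|---|---|
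| $\{1,2\}$ | **10** | 9 | 9.5 | – |
| $\{1,2,3\}$ | 10 | **11.25** | 10.25 | 6 |

Pandora never selects box 2 from $\{1,2\}$, yet she selects it from $\{1,2,3\}$ with probability $1/8$.

In hiring terms, a safe third applicant makes it worthwhile to screen the favorite. When the favorite fails the screen, the second applicant gets an interview.

## 3. Choices Across Assortments

Section 3.1 shows when the effect in Example 1 can occur. Section 3.2 shows that such effects can be arranged in any pattern.

### 3.1. When random utility survives

**Definition 1.** Box $i$ is *ambivalent* at $y$ if $h_i(y)<0<h_i(\sigma_i^F)$.

When $h_i$ has a unique zero, this means $y<\sigma_i^{F/P}<\sigma_i^F$. Pandora would F-open such a box if it were alone, but would P-open it against a somewhat better fallback.

**Theorem 1.** *Fix $y\ge0$.*

1. *If no box is ambivalent at $y$, there are independent random variables $U_i\in\{K_i,\widetilde K_i\}$ with the following property. For every $S$, some optimal policy selects the maximizer of $U_i$ over $S\cup\{0\}$, where $U_0=y$ and ties go to the larger label.*
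2. *If box 1 is ambivalent at $y$, there are standard boxes 2 and 3 such that $x(2\mid\{1,2,3\})>x(2\mid\{1,2\})$, whichever optimal policies are used.*

The proof is in Appendix A. Part 2 rules out every random utility representation, including those with correlated utilities.

### 3.2. A universal family of boxes

A *choice function* $\varphi$ assigns an element $\varphi(S)\in S$ to each nonempty $S\subseteq[n]$. A *choice rule* $q$ assigns a probability distribution $q(\cdot\mid S)$ on $S$ to each such $S$. No consistency across assortments is required.

**Theorem 2.** *Fix $n\ge2$ and $\varepsilon\in(0,1/2]$. There are $n$ boxes with three types each, sharing their costs, type probabilities and thresholds $\sigma^F,\sigma^P,\sigma^{F/P}$, for which the following statements hold.*

1. *For every choice function $\varphi$ there is an outside option $y_\varphi$ at which, for every $S$, every optimal policy selects $\varphi(S)$ with probability at least $1-\varepsilon$.*
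2. *For every choice rule $q$ there is a distribution of the outside option, common to all assortments, under which all optimal policies satisfy $|x(i\mid S)-q(i\mid S)|\le\varepsilon$ for all $S$ and $i\in S$.*
3. *Suppose $q(i\mid S)\ge2\varepsilon$ for all $S$ and $i\in S$, and fix an optimal policy for each pair $(S,y_\varphi)$. Then some distribution on the values $y_\varphi$ gives $x(i\mid S)/\sum_{j\in S}x(j\mid S)=q(i\mid S)$ for all $S$ and $i\in S$.*

The proof is in Appendix B. In the construction, Pandora P-opens every box but one. She then F-opens the reserved box and almost always selects it. The boxes differ only in rare low prizes, so these prizes decide which box is reserved.

By skipping a P-opening, Pandora occasionally obtains a low prize that she would otherwise have discarded unseen. That prize is useful only if *all* other boxes turn out worse. The probability of this event is a product of distribution functions over the assortment. We make the products for different assortments linearly independent, which lets us prescribe the reserved box separately for each assortment and each outside option.

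Theorem 2 does not prescribe the probability of buying nothing, and that probability is not unrestricted.

**Proposition 1.** *Fix $y$ and $i\in S$. No optimal policy for $S$ selects box $i$ with higher probability than all optimal policies for $\{i\}$.*

## 4. Choices Across Prices and Assortments

A *data set* is a finite list of observations $(S_k,p^k,x^k)$. Here $S_k\subseteq[n]$ is an assortment, $p^k\in\mathbb R^{S_k}$ lists its prices, and $x^k\in\mathbb R_+^{S_k}$ lists market shares summing to at most one. We assume the pairs $(S_k,p^k)$ are distinct. As is usual in demand analysis, the remaining share covers both not buying and buying something the analyst does not observe.

**Definition 2.** PSI *explains* a data set if, for every $\varepsilon>0$, there are boxes $1,\dots,n$ and a finite set of unpriced *background boxes* with the following property. For every $k$, when Pandora has outside option 0 and faces $S_k$ at prices $p^k$ together with all background boxes, every optimal policy selects each $i\in S_k$ with probability within $\varepsilon$ of $x_i^k$.

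The same boxes must serve for all observations. Since the definition concerns every optimal policy, tie-breaking cannot help. With standard boxes only, the explainable data would be limits of random utility data.

**Theorem 3.** *PSI explains a data set if and only if every cycle of observations $k_1,\dots,k_r,k_{r+1}=k_1$ with a common assortment satisfies*
$$\sum_{j=1}^r p^{k_j}\cdot\big(x^{k_j}-x^{k_{j+1}}\big)\le0.\tag{2}$$
*At most three types per box are needed, and one more background box than there are observations.*

The proof is in Appendix C. We attach one background box to each observation, and Pandora inspects these first. Unless she finds a rare large prize, she F-opens exactly one of them. Its small prize becomes her outside option and steers her choice as in Theorem 2. Deciding which background box to F-open is thus equivalent to choosing a vector of market shares from a menu, and we calibrate the value of each menu item.

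**Corollary 1.** *In the sense of Definition 2, PSI explains every data set in which no assortment is repeated. It also explains every finite sample, at distinct prices, of a representative-agent demand $x(p)\in\arg\max_x\{W(x)-p\cdot x\}$, where $x$ ranges over share vectors.*

In the first case (2) is vacuous. In the second it follows by summing the optimality inequalities around the cycle. The second case includes demands under which products are complements, even though Pandora buys at most one product and the prizes are independent.

## 5. Conclusions and Future Directions

Optional partial inspections greatly enlarge the set of choices that optimal search can produce. Once unobserved alternatives are allowed, data on purchases can refute PSI only by violating cyclical monotonicity. Empirical work that needs sharper predictions must restrict the distributions or observe the inspections. Excluding ambivalent boxes is one sufficient restriction.

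Our results concern what is possible, and they do not say what is typical. The supports in our constructions are at least exponentially large, the margins between policies are tiny, and the prizes and costs in Theorem 3 are large relative to prices. We leave open which choice patterns can be sustained with a fixed margin, and which data sets can be explained without background boxes.

---

# Electronic Companion

## Appendix A. Proofs of Theorem 1 and Proposition 1

### A.1. Proof of Theorem 1, part 1

If $h_i(y)\ge0$, assign box $i$ the mode P and set $U_i=\widetilde K_i$. Then $f_i^P\ge f_i^F$ on $[y,\infty)$. Otherwise $h_i(\sigma_i^F)\le0$, and we assign the mode F and set $U_i=K_i$. In this case $f_i^P\le f_i^F$ up to $\sigma_i^F$, which also gives $\sigma_i^P\le\sigma_i^F$. In both cases, (1) shows that the single-box value is $\mathbb E\max\{u,U_i\}$ for all $u\ge y$.

In a given state, let $\kappa_i$ be $U_i$ if box $i$ is closed, $\min\{V_i,\sigma_i^{F|t_i}\}$ if it is partially open, and its prize if it is fully open. Let $\Psi=\mathbb E\max\{y,\max_{i\in S}\kappa_i\}$, conditional on the state.

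Consider an opening of box $i$, and condition on $Z=\max\{y,\max_{j\ne i}\kappa_j\}$, which is independent of that box. Then $\Psi$ is the expected optimal value of the single-box problem with outside option $Z$. The expected next value of $\Psi$, minus the opening cost, is the expected value of this action in the same problem. It is therefore at most $\Psi$. Stopping also earns at most $\Psi$, so by induction no policy earns more than $\Psi$.

Give a closed box the threshold of its mode as an index, a partially opened box its conditional threshold, an open box its prize, and the outside option $y$. Always take the largest index, with ties going to the larger label, and either advance that box in its mode or select it. At each opening, $Z$ is at most the index of the box, so the action is optimal in the single-box problem. At termination the payoff equals $\Psi$. This policy is therefore optimal.

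Suppose it selects $j$. The variable $U_j$ is the smallest index that $j$ held, and $j$ was the leader at some moment when it held that index. At that moment every other alternative $i$ had an index of at least $U_i$. Hence $j$ maximizes $U_i$ under the stated tie-breaking rule. ∎

### A.2. Proof of Theorem 1, part 2

Drop the subscript 1. Since $h(\sigma^F)>0$, we have $\sigma^P>\sigma^F$. Choose $z\in(y,\sigma^F)$, different from all prizes and conditional thresholds, with $h(z)>0$ and $h'(z)>0$. Differentiating (1) gives
$$\Pr[\widetilde K<z]-\Pr[K<z]=h'(z)>0.\tag{3}$$
Choose $z'\in(y,z)$ with $h(z')>0$, and $\rho\in(0,1)$ with $\rho h(z)+(1-\rho)h(y)<0$. Let $H$ exceed all prizes of box 1.

Box 2 contains $H$ with probability $\rho$ and 0 otherwise. It costs $\rho(H-z)$, so its threshold is $z$. Box 3 surely contains $H$ and costs $H-z'$. Opening it ends the search, so offering it amounts to raising the outside option to $z'$.

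With boxes 1 and 2 and outside option $u\in\{y,z'\}$, starting with box 1 in mode $a\in\{F,P\}$ is worth
$$\rho f^a(z)+(1-\rho)f^a(u).$$
Starting with box 2 is worth $\rho z+(1-\rho)\max_a f^a(u)$. This is strictly less than the better of the preceding two values, because $f^a(z)>z$ for both modes. Stopping is worse as well.

The advantage of P over F is $\rho h(z)+(1-\rho)h(u)$, which is negative at $u=y$ and positive at $u=z'$. Weitzman's rule governs the remainder, with no ties at $z$. Box 2 is therefore selected with probability $\rho\Pr[K<z]$ from $\{1,2\}$ and with probability $\rho\Pr[\widetilde K<z]$ from $\{1,2,3\}$. The claim follows from (3). ∎

### A.3. Proof of Proposition 1

Put $e(t)=\mathbb E[(V_i-y)^+\mid T_i=t]-c_i^F$. By the Lipschitz property, F-opening box $i$ with type $t$ gains at most $e(t)$ over discarding it, in any state. Keeping it available gains at most $e(t)^+$, since Pandora could discard it and imitate any policy with a simulated prize. Also, an optimal policy selects box $i$ only if $V_i\ge y$. We distinguish three cases according to what is optimal for $\{i\}$.

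*F-opening is optimal.* Some optimal policy for $\{i\}$ selects the box whenever $V_i\ge y$, which proves the claim.

*P-opening is optimal and F-opening is not.* Then $h_i(y)>0$. In any state, P-opening the box and then F-opening it only if $e(T_i)\ge0$ beats a direct F-opening by at least $h_i(y)$. A type with $e(t)<0$ is never F-opened. Thus the box is selected only if $e(T_i)\ge0$ and $V_i\ge y$. Some optimal policy for $\{i\}$ selects it on this entire event.

*Neither opening is optimal.* Then $\mathbb E\,e(T_i)<0$ and $\mathbb E\,e(T_i)^+<c_i^P$, so the box is never opened in any assortment. ∎

## Appendix B. Proof of Theorem 2

### B.1. The core boxes

Fix $N\ge2$ and $M\ge4$, and let $\eta=1/M$. Each of the $N$ *core boxes* has $c^F=M$, $c^P=1/2$, and the following distribution.

| Type | Probability | Prize |
|---|---|---|
| good | $\eta$ | $2M+2$ |
| average | $1-\eta-\theta$ | $M+2$ with probability $1-\alpha$, otherwise $X_i$ |
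| bad | $\theta$ | $B_i$ |

The *low prizes* $X_i$ and $B_i$ take values in $[0,1]$.

A *reserve policy* P-opens boxes one at a time, in a possibly adaptive order, until it finds a good box or one closed box remains. It F-opens and selects a good box immediately. Otherwise it F-opens the remaining *reserved* box and selects it if the prize is at least $M+2$. If that prize is low, it continues optimally.

**Lemma 1.** *There is $\alpha_0>0$, depending only on $N$ and $M$, such that for all $\alpha,\theta\in[0,\alpha_0]$, all laws of the low prizes, all $S$ and all $y\in[0,1]$, every optimal policy is a reserve policy.*

*Proof.* Suppose the prize in hand is low and a good box has just been found. F-opening and selecting it earns $M+2$, which is the largest prize minus one full opening. Every other continuation earns strictly less in expectation. Likewise, if the reserved box yields at least $M+2$, no average or bad box can improve on it, and stopping is strictly optimal.

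It remains to consider states with $k\ge1$ closed boxes, no revealed good box, and a prize in hand of at most 1. First let $\alpha=\theta=0$. Closed boxes then have $\sigma^F=3$ and $\sigma^P=M/2+2$, average boxes have threshold 2, and bad boxes have negative thresholds. Any prize of at least $M+2$ therefore ends the search.

Consequently, F-opening a closed box is worth 3, F-opening an average box is worth 2, and stopping is worth at most 1. F-opening a bad box loses at least $M-1$ relative to the optimum. For $k=1$, P-opening is worth
$$-\tfrac12+\eta(M+2)+2(1-\eta)=\tfrac52 .$$
For $k\ge2$, it is worth at least
$$-\tfrac12+\eta(M+2)+3(1-\eta)=\tfrac72-\eta\ge\tfrac{13}4 .$$
So every action that a reserve policy does not allow loses at least $1/4$.

Profits lie in an interval that depends only on $N$ and $M$. By coupling, replacing $(\alpha,\theta)$ with $(\alpha',\theta')$ changes the value of any action in any state by at most
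$$C(N,M)\,\big(|\alpha-\alpha'|+|\theta-\theta'|\big).\tag{4}$$
It suffices to take $2C(N,M)\alpha_0<1/8$. ∎

We decrease $\alpha_0$, if necessary, so that $1-\eta-\theta\ge1/2$, $\sigma^F>1$, $h_i(1)<0$, and the average-type threshold $\bar\sigma=M+2-M/(1-\alpha)$ exceeds 1. The equations that define $\sigma^F$, $\sigma^P=M/2+2$ and $\sigma^{F/P}$ then have their solutions above 1. They do not involve the laws of the low prizes, so these thresholds are common to all core boxes.

### B.2. The value of a reserve policy

For $A\subseteq[N]$, let $Z_A$ be the maximum of $y$ and the variables $\min\{V_j,\bar\sigma\}$, $j\in A$, each drawn conditional on the average type. For $i\notin A$, define the *score*
$$\beta_i(A,y)=\mathbb E(B_i-Z_A)^+\in[0,1].$$

**Lemma 2.** *Consider a reserve policy for $S$, and let $G$ be the event that it P-opens no good box. On $G$, let $r$ be the reserved box and $A$ the set of P-opened average boxes. Let $A^*$ be the set of all average boxes in $S$. The expected profit equals*
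$$C_{|S|}+\mathbb E\big[\mathbf 1\{\text{no box of }S\text{ is good}\}\,Z_{A^*}\big]+\theta(1-\eta)^{|S|-1}\,\mathbb E[\beta_r(A,y)\mid G],\tag{5}$$
*where $C_{|S|}$ depends on neither the policy nor $y$.*

*Proof.* Each P-opening finds a good box with probability $\eta$. So the expected cost of P-openings, the expected profit from good boxes found in this way, and $\Pr[G]=(1-\eta)^{|S|-1}$ depend only on $|S|$.

On $G$, the remaining profit is $-M+\mathbb E\max\{V_r,Z_A\}$, because bad boxes are discarded. Since $Z_A\le\bar\sigma$, the expectation equals

- $2M+2$ if $r$ is good;
- $M+\mathbb EZ_{A\cup\{r\}}$ if $r$ is average;
- $\mathbb EZ_A+\beta_r(A,y)$ if $r$ is bad.

The type of $r$ is independent of the history. Averaging over it and over the history, the two terms involving $Z$ combine into the second term of (5), and the score gives the third. ∎

Only the last term of (5) depends on the policy.

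### B.3. Prescribing the reserved box

Let $\varphi_1,\dots,\varphi_m$ be choice functions on $[N]$. Put $D=2^N-1$ and $L=(m+1)D+2$. Take any grid $0=u_0<u_1<\dots<u_L=1$, and set $y_j=u_{jD+2}$ for $j\in[m]$. With $a_1<\dots<a_N$ the first $N$ primes, let $X_i$ be supported on the grid, with
$$\Pr[X_i\le u_\ell]=g_i(\ell):=a_i^{\ell-L}.$$
Write $g_S=\prod_{i\in S}g_i$. The numbers $\prod_{i\in S}a_i$ are distinct. Hence the matrix $(g_S(\ell))$, with $S$ ranging over nonempty sets and $\ell$ over any $D$ consecutive integers, is a row-scaled Vandermonde matrix and is invertible.

**Lemma 3.** *For each $\alpha\in(0,\alpha_0]$ and each such grid, there are laws for the $B_i$ and a number $\theta_0\in(0,\alpha_0]$ with the following property. For all $\theta\in(0,\theta_0]$, all $S$ and all $j$, every optimal policy with outside option $y_j$ selects $\varphi_j(S)$ with probability at least $1-N(\eta+\theta)-\alpha$.*

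*Proof.* Let $\Delta_\ell=u_{\ell+1}-u_\ell$. For each $i$, choose numbers $z_i(\ell)$ such that
$$\sum_{\ell=jD+2}^{L-1}\Delta_\ell\,z_i(\ell)\,g_S(\ell)=\mathbf 1\{\varphi_j(S)=i\}\qquad\text{for all }j\in[m]\text{ and }S\ne\emptyset.\tag{6}$$
These equations can be solved for $j=m,m-1,\dots,1$ in turn, since each step introduces $D$ new unknowns with an invertible coefficient matrix. Set $z_i(\ell)=0$ for $\ell<D+2$.

Define $B_i$ on the grid by
$$\Pr[B_i>u_\ell]=g_i(\ell)\big((2a_N)^{-\ell}+\zeta z_i(\ell)\big),\qquad 0\le\ell<L.$$
At $\zeta=0$ the right side lies in $(0,1)$ and strictly decreases in $\ell$. It therefore defines a distribution for some small $\zeta>0$, which we fix in common for all boxes.

For $i\in S$, the identity $\mathbb E(B-Z)^+=\int\Pr[Z\le u<B]\,du$ and (6) give
$$\begin{aligned}\beta_i(S\setminus\{i\},y_j)&=\alpha^{|S|-1}\sum_{\ell=jD+2}^{L-1}\Delta_\ell\Pr[B_i>u_\ell]\,g_{S\setminus\{i\}}(\ell)\\&=\alpha^{|S|-1}\Big(\sum_{\ell=jD+2}^{L-1}\Delta_\ell(2a_N)^{-\ell}g_S(\ell)+\zeta\,\mathbf 1\{\varphi_j(S)=i\}\Big).\end{aligned}$$
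The last sum does not depend on $i$. So $\varphi_j(S)$ has the largest score, by a margin of at least $\alpha^{N-1}\zeta$.

Conditional on $G$, all P-opened boxes are average with probability $b=(1-\theta/(1-\eta))^{|S|-1}$, whatever the reserve policy. Suppose a policy reserves a box other than $\varphi_j(S)$ on that history. Always reserving $\varphi_j(S)$ would increase the conditional expectation in (5) by at least $b\,\alpha^{N-1}\zeta-(1-b)$. This is positive for small $\theta$.

By Lemmas 1 and 2, every optimal policy then reserves $\varphi_j(S)$ on that history. It selects this box whenever all boxes are average and this box contains $M+2$. A union bound completes the proof. ∎

### B.4. Completing the proof

*Part 1.* Apply Lemma 3 with $N=n$ to the list of all choice functions. Choose $M$ large, then $\alpha$ small, and then $\theta$ small.

*Part 2.* Draw $y_\varphi$ with probability $\prod_S q(\varphi(S)\mid S)$. Then $\varphi(S)$ has distribution $q(\cdot\mid S)$, and Pandora selects it with probability at least $1-\varepsilon$.

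*Part 3.* Let $x_\varphi$ denote the choice probabilities at $y_\varphi$, and define
$$d_\varphi(i,S)=x_\varphi(i\mid S)-q(i\mid S)\sum_{j\in S}x_\varphi(j\mid S).$$
We must show that 0 lies in the convex hull of the vectors $d_\varphi$. Otherwise some vector $v$ satisfies $v\cdot d_\varphi<0$ for every $\varphi$.

Choose $\varphi(S)$ to maximize $v(\cdot,S)$. Let $\bar v_S$ be the mean of $v(\cdot,S)$ under $q(\cdot\mid S)$, and let $\delta_S$ be its maximum minus its minimum. Then $v(\varphi(S),S)-\bar v_S\ge2\varepsilon\delta_S$, so
$$v\cdot d_\varphi=\sum_S\sum_{i\in S}x_\varphi(i\mid S)\big(v(i,S)-\bar v_S\big)\ge\sum_S\big(2\varepsilon(1-\varepsilon)-\varepsilon\big)\delta_S\ge0,$$
a contradiction. ∎

## Appendix C. Proof of Theorem 3

### C.1. Necessity

Fix an instance that matches the data to within $\varepsilon$. For observation $k$, let an optimal policy have shares $\tilde x^k$ and expected profit $W_k$ before prices. If $S_l=S_k$, the policy for observation $l$ is also feasible at observation $k$. Hence $p^k\cdot(\tilde x^k-\tilde x^l)\le W_k-W_l$. Summing around a cycle and letting $\varepsilon\to0$ gives (2).

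### C.2. Sufficiency

Let there be $R$ observations, and let $\bar p$ bound all prices in absolute value.

**Step 1: Values for the menu.** Add a background product $N=n+1$ to every $S_k$, with price zero and the remaining share. Each $x^k$ is now a probability vector on $S_k$.

Join observations with a common assortment by arcs $k\to l$ of length $p^k\cdot(x^l-x^k)$. By (2) there is no negative cycle, so shortest-path distances provide numbers $w_k$ with
$$w_k-p^k\cdot x^k\ge w_l-p^k\cdot x^l\qquad\text{whenever }S_l=S_k.\tag{7}$$

We may assume that (7) holds with some slack $\gamma>0$ whenever $l\ne k$. To see this, let $\hat x^k_i\propto e^{-p^k_i}$ on $S_k$. This vector uniquely maximizes entropy minus $p^k\cdot x$. Distinct prices give distinct maximizers, because product $N$ has price zero. Mixing $x^k$ with $\hat x^k$, and $w_k$ with the entropy of $\hat x^k$, makes (7) strict, and the common mixing weight can be arbitrarily small.

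For nonempty $S\subseteq[N]$, set $w_{S,l}=w_l$ if $S=S_l$, and $w_{S,l}=\min_kw_k-2\bar p-1$ otherwise.

**Step 2: The instance.** Fix any $\varepsilon\in(0,1/5)$ with $20\varepsilon\bar p<\gamma$. The $N$ products are core boxes as in Appendix B.3, with $m=N$, where $\varphi_i$ picks $i$ whenever it is available. Choose the parameters in the following order.

1. Take $M\ge\max\{4,N/\varepsilon\}$, $\nu=\varepsilon/R$ and $\tau=1-\nu$.
2. Take $0<\alpha\le\min\{\alpha_0,\nu/8\}$, and put $\mu=\prod_{i\le N}(\alpha a_i^{-L}/2)$.
3. Take $0<d<\min\{\mu/4,\nu/(8R)\}$, and place $u_1,\dots,u_{D+1}$ in $(1-d,1)$.
4. Place $u_{D+2},\dots,u_L$ in $[1-\omega,1]$, where $\omega\in(0,1-u_{D+1})$ is specified in Step 5.
5. Take the $B_i$ from Lemma 3, and take $0<\theta\le\min\{\theta_0,\alpha,\varepsilon/N\}$ small enough for Step 5.

Write $J(S,y)$ for the value with core boxes only. For every $S$,
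$$J(S,1)-J(S,0)\le\alpha+\theta,\qquad J(S,u_1)-J(S,0)\ge u_1\mu .\tag{8}$$
The first bound holds because a reserve policy takes the outside option only if the reserved prize is low. The second holds because all prizes are zero with probability at least $\mu$.

Add $R$ further background boxes, called *signal boxes*. Put $\sigma=2M+4$ and $H=\sigma+2/\nu$. With probability $\nu$, signal box $l$ has type *high* and prize $H$. Otherwise it has type *low* and a prize $Y_l\in[u_1,1]$, whose law is chosen in Step 5. Its costs are $c^F=2$ and $c^P=2\tau-d$. Thus P-opening it, and F-opening it only if high, costs $2-d$ in expectation. Prices are zero in Steps 3–5.

**Step 3: Signal boxes come first.** Once a high box is found, it is optimal to select it, after F-opening it if necessary. A P-opened low box is never F-opened, since this costs 2 and gains at most 1. We claim that, until a high box is found, every optimal policy inspects all signal boxes before it stops or touches a core box.

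Consider first the modified problem in which $d=0$ and the prize in hand is raised to at least 1. Low signal prizes are then irrelevant. Suppose $j$ signal boxes are closed and no high box has been found. Let $s$ be the state of the core problem, whose value $J(s)$ is at most $2M+2$. By induction on the number of remaining openings, the overall value is at most
$$\Psi_j(s)=(1-\tau^j)\sigma+\tau^jJ(s).$$
Indeed, the available actions are bounded as follows.

- Either inspection of a closed signal box yields at most $\nu\sigma+\tau\Psi_{j-1}(s)=\Psi_j(s)$.
- A core opening of cost $c\ge1/2$ yields at most $\Psi_j(s)-(1-\tau^j)c$.
- Stopping yields at most $J(s)\le\Psi_j(s)-2(1-\tau^j)$.

Now return to the actual problem, with $j\ge1$ and all core boxes of $S$ closed. Let $s$ be this core state with prize in hand 1. Stopping or opening a core box is worth at most $\Psi_j(s)-\nu/2+Rd$. By (8), inspecting the signal boxes first is worth at least $\Psi_j(s)-\alpha-\theta$. Since $Rd+\alpha+\theta<\nu/2$, the claim follows.

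**Step 4: Exactly one signal box is F-opened directly.** Consider a policy that behaves as in Step 3 and then continues optimally. Let $E$ be the event that all signal boxes are low. Let $N_F$ count the signal boxes that are F-opened directly. On $E$, let $Y$ be the largest signal prize seen, with $Y=0$ if there is none.

The $j$th inspection is reached with probability $\tau^{j-1}$, and its mode depends only on earlier low prizes. So $\mathbb EN_F\ge\tau^{R-1}\mathbb E[N_F\mid E]$, with equality exactly when no inspection before the last is a direct F-opening. For a constant $C$, the profit is therefore
$$C-d\,\mathbb EN_F+\tau^R\,\mathbb E[J(S,Y)\mid E]\ \le\ C+\tau^{R-1}\,\mathbb E[\tau J(S,Y)-dN_F\mid E].$$

On $E$, nothing random is observed before the first direct F-opening. The first box $l$ to be F-opened, if there is one, is thus deterministic. Further F-openings raise $J(S,Y)$ by at most $1-u_1<d$ in total, so they strictly lower the right side. Making no F-opening is also strictly worse than F-opening only the last box, because (8) gives $\tau(J(S,Y_l)-J(S,0))\ge\tau u_1\mu>d$.

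Unless it finds a high box, an optimal policy therefore P-opens $R-1$ signal boxes and F-opens the last one, say box $l$. It then solves the core problem with outside option $Y_l$. Call a policy of this form an *$l$-policy*. Its profit is
$$C-\tau^{R-1}d+\tau^R\,\mathbb EJ(S,Y_l).\tag{9}$$

**Step 5: Calibration.** Regard $\mathbf J(y)=(J(S,y))_{S\ne\emptyset}$ as a vector in $\mathbb R^D$. Let $Q$ be the matrix with columns $\mathbf J(u_{\ell+1})-\mathbf J(u_\ell)$ for $1\le\ell\le D$. At $\theta=0$, formula (5) shows that its entries are
$$Q^0_{S,\ell}=\Delta_\ell\,\big((1-\eta)\alpha\big)^{|S|}g_S(\ell).$$
This matrix is invertible and does not depend on $\omega$. By (4), $\|Q^{-1}\|_\infty\le2\|(Q^0)^{-1}\|_\infty$ for all sufficiently small $\theta$.

For a parameter $t\ge0$, let $\xi^l\in\mathbb R^D$ solve
$$Q\xi^l=(1-\varepsilon)\sum_{i\in S_l}x_i^l\big(\mathbf J(1)-\mathbf J(y_i)\big)+t\,\tau^{-R}(w_{S,l})_S .$$
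With $\delta_u$ denoting a point mass, give $Y_l$ the law
$$(1-\varepsilon)\sum_{i\in S_l}x_i^l\,\delta_{y_i}+\frac{\varepsilon}{D+1}\sum_{\ell=1}^{D+1}\delta_{u_\ell}+\sum_{\ell=1}^D\xi^l_\ell\,(\delta_{u_{\ell+1}}-\delta_{u_\ell}).$$

The Lipschitz property gives $\|\mathbf J(1)-\mathbf J(y_i)\|_\infty\le\omega$. Choose $\omega$ with $2\omega\|(Q^0)^{-1}\|_\infty<\varepsilon/(4(D+1))$. For all sufficiently small $t\ge0$, we then have $\|\xi^l\|_\infty<\varepsilon/(2(D+1))$. The displayed measure is thus a probability distribution whose support does not depend on $t$. Substitution gives
$$\tau^R\,\mathbb EJ(S,Y_l)=C_S'+t\,w_{S,l},\tag{10}$$
where $C_S'$ depends on neither $l$ nor $t$.

**Step 6: Introducing prices.** Fix observation $k$, and charge prices $tp^k$ in the instance with parameter $t$. There are finitely many deterministic policies, and this set is the same for all small $t$. Their profits are continuous in $t$. At $t=0$, Steps 4 and 5 show that the optimal policies are exactly the $l$-policies, for all $l\in[R]$. Hence, for small $t>0$, every optimal policy is an $l$-policy for some $l$.

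By (9) and (10), an $l$-policy with shares $\tilde x$ earns
$$C''+t\,(w_{S_k,l}-p^k\cdot\tilde x),\tag{11}$$
where $C''$ does not depend on the policy. If $S_l\ne S_k$, the definition of $w_{S_k,l}$ makes (11) smaller than the profit of every $k$-policy. If $S_l=S_k$, Lemma 3 gives, for each $i\in S_k$,
$$\tilde x_i\ge\tau^R(1-\varepsilon)\,x_i^l\,\big(1-N(\eta+\theta)-\alpha\big)\ge(1-5\varepsilon)x_i^l .$$
Since the shares $\tilde x_i$ sum to at most one, $\|\tilde x-x^l\|_1\le10\varepsilon$. The slack in (7) exceeds $20\varepsilon\bar p$, so only $k$-policies maximize (11). Every optimal policy therefore has shares within $10\varepsilon$ of $x^k$.

Finally, fix one $t>0$ that works for all observations, and multiply every prize and opening cost by $1/t$. The prices become $p^k$, and the optimal policies are unchanged. The instance has $R+1$ background boxes and at most three types per box. Since $\varepsilon$ was arbitrarily small, PSI explains the data. ∎
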